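\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DA}{\mathsf{DA}}
\newcommand{\E}{\mathbb{E}}

\title{Approximately Welfare-Optimal Serial Dictatorships\\ are Only Exponentially Rare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{serial dictatorship}, $n$ agents take turns picking their favorite among the remaining items of a set of $n$. Some order of the agents induces a maximum-weight matching, and Caragiannis, Mehlhorn, and Rathi \cite{CMR} showed how to find one with polynomially many queries about individual picks. The optimal order may be unique. How many of the $n!$ orders must be approximately optimal?

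We determine the exact exponential rate. For non-negative values and every fixed $\alpha\in(0,1)$, the worst-case fraction of orders that achieve at least $\alpha$ times the optimal social welfare is $Z(\alpha)^{-(1+o(1))n}$, where $Z(\alpha)$ is an explicit integral. For example, $Z(1/2)=1/2+\pi/4$. The proof runs \emph{deferred acceptance} on random arrival times and bounds the probability of each outcome.

As an application, suppose that a query reveals only the total welfare of a complete order. Then, for fixed $\alpha$, the randomized query complexity of $\alpha$-approximation is $Z(\alpha)^{\Theta(n)}$, so sampling orders at random is optimal up to a constant factor in the exponent. Exact deterministic optimization needs at least $n!-1$ such queries.
\end{abstract}

\section{Introduction}

We study the social welfare of \emph{serial dictatorship} in one-sided matching. There are $n$ agents and $n$ items. The agents act in some order, called an \emph{action sequence}, and each takes her favorite item among those still available. The \emph{social welfare} of the sequence is the total value that the agents obtain.

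Some action sequence always induces a maximum-weight matching \cite{FFZ,CR}. Caragiannis, Mehlhorn, and Rathi \cite{CMR} find such a sequence with $O(n^5)$ queries, each revealing the item and the value that one agent obtains after a chosen prefix. Their algorithm repeatedly measures the welfare of a candidate sequence and, if that test fails, inspects the individual picks to decide what to try next. What could the welfare measurements achieve by themselves? This depends on how many good sequences there are.

Consider three agents and three items $a,b,c$. Agent 1 likes only $a$. Agent 2 likes $a$ and, next, $b$. Agent 3 likes $b$ and, next, $c$. Liked items have value $1$ and the others have value $0$. An agent who finds nothing she likes takes $c$ if it is available. The sequence $(1,2,3)$ has welfare $3$, and each of the other five has welfare $2$. The example extends to $n$ agents, with one sequence of welfare $n$ and $n!-1$ sequences of welfare $n-1$. Here the optimum is as rare as it can be, while almost optimal sequences are everywhere. Call a sequence \emph{$\alpha$-optimal} if its welfare is at least $\alpha$ times the optimum. We ask the following.

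\begin{mdframed}
What fraction of the $n!$ action sequences is guaranteed to be $\alpha$-optimal? Can an algorithm that observes only their social welfare find one much faster than by guessing?
\end{mdframed}

\paragraph{Our Results and Techniques:}
Let $p_n(\alpha)$ be the smallest fraction of $\alpha$-optimal sequences in any $n$-agent instance with non-negative values. We prove (Theorem~\ref{thm:main}) that, for every fixed $\alpha\in(0,1)$,
\[
p_n(\alpha)=Z(\alpha)^{-(1+o(1))n},\qquad\text{where}\quad
Z(\alpha)=1-\alpha+\int_0^\alpha\Big(\frac{\alpha}{t}\Big)^{\alpha}\Big(\frac{1-\alpha}{1-t}\Big)^{1-\alpha}dt .
\]
The same holds when $\alpha$ varies with $n$, provided that $\alpha^2n/\ln n\to\infty$ and $(1-\alpha)n\to\infty$. The rate $\ln Z(\alpha)$ is asymptotic to $\alpha^2/2$ as $\alpha\to0$ and to $\ln\frac1{1-\alpha}$ as $\alpha\to1$. It is attained by instances in which all agents rank the items in the same way.

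The guarantee for arbitrary instances comes from the existence of stable matchings. We give each agent a random supply of possible arrival times and let the agents compete for items by deferred acceptance, with items favoring earlier arrivals. The outcome is a serial dictatorship. We show that no single outcome is too likely, and deduce that there must be many good ones.

We then consider \emph{welfare queries}, which return only the social welfare of a complete sequence (Theorem~\ref{thm:query}). In the same range of $\alpha$, the randomized query complexity of finding an $\alpha$-optimal sequence is $Z(\alpha)^{\Theta(n)}$. The upper bound is attained by keeping the best of many random sequences, and its exponent is asymptotically tight when $\alpha\to1$. With polynomially many welfare queries, the best guarantee is $\alpha=\Theta(\sqrt{\ln n/n})$. A deterministic algorithm needs at least $n!-1$ of them to find an optimal sequence. Thus, feedback beyond the total welfare is essential for the polynomial bound of \cite{CMR}.

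\paragraph{Further Related Work:}
The closest earlier work is that of Caragiannis and Rathi \cite{CR}, who introduced optimization over serial dictatorships. Their Theorem~1 moves the most valuable agents of an optimal sequence to the front, which yields $p_n(\alpha)\ge n^{-\lceil\alpha n\rceil}$. For general monotone valuations and fixed $\alpha$, the instances in their Theorem~5 show that a fraction $n^{-\Theta(n)}$ is the truth. To our knowledge, no bound of the form $2^{-O(n)}$ was known for matchings. Our query lower bounds use their scheme of hiding a rare sequence, but we must realize it with matching valuations.

The number $p_n(\alpha)$ is the worst-case upper tail of \emph{random serial dictatorship}. Earlier studies of that mechanism concern its mean. Filos-Ratsikas, Frederiksen, and Zhang \cite{FFZ} prove a ratio of $\Theta(1/\sqrt n)$ for normalized values. Our instances in Theorem~\ref{thm:tight} and Lemma~\ref{lem:lock1} are relatives of their example in which a few valuable agents are crowded out by the others. Bhalgat, Chakrabarty, and Khanna \cite{BCK} study ordinal welfare, and Caragiannis and Homrighausen \cite{CH} estimate the mean by sampling.

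We borrow several tools. Deferred acceptance is due to Gale and Shapley \cite{GS}. We make one proposal at a time \cite{MW} and allow several possible terms for each pair \cite{CK}. Our probability bound is in the style of Knuth's integral formula for the probability that a matching is stable \cite{Knuth,Pittel}. Stable matchings with logit preferences are studied in \cite{Menzel,ABZ}, and selecting a Poisson point by a weighted cost is the device of \cite{LE}. Comparing an agent's arrival time with the time at which her optimal item disappears recalls the analysis of \textsc{Ranking} in \cite{DJK}.

\section{Preliminaries}

We use the model of \cite{CMR}. An instance $G$ has $n\ge2$ agents and $n$ items, both indexed by $[n]$. Agent $i$ has a value $w(i,j)\ge0$ for item $j$ and a strict ranking $r_i$ of the items in non-increasing order of value. In an action (sub)sequence $S$, each agent picks the available item that she ranks highest. We write $w_i(S)$ for the value that agent $i\in S$ obtains. The letter $\pi$ denotes a sequence of all $n$ agents, and $\SW(\pi)=\sum_iw_i(\pi)$.

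Fix a maximum-weight matching $M^*$, and put $u_i=w(i,M^*(i))$ and $\OPT=\sum_iu_i$. Let $p(\alpha;G)$ be the fraction of sequences with $\SW(\pi)\ge\alpha\OPT$, so that $p_n(\alpha)=\min_Gp(\alpha;G)$. We call $\alpha=\alpha(n)\in(0,1)$ \emph{admissible} if $\alpha^2n/\ln n\to\infty$ and $(1-\alpha)n\to\infty$. Every constant in $(0,1)$ is admissible. All constants hidden by $O$, $\Omega$, and $\Theta$ are absolute.

A \emph{welfare query} submits $\pi$ and receives $\SW(\pi)$. Let $Q_n(\alpha)$ be the least $Q$ such that some randomized algorithm, making at most $Q$ welfare queries, outputs an $\alpha$-optimal sequence with probability at least $1/2$ on every $n$-agent instance. Computation is unrestricted.

For $\alpha\in(0,1)$ and $0<t<\alpha$, define
\[
g_\alpha(t)=\Big(\frac{\alpha}{t}\Big)^{\alpha}\Big(\frac{1-\alpha}{1-t}\Big)^{1-\alpha}
\qquad\text{and}\qquad
\gamma_\alpha(t)=\ln\frac{\alpha(1-t)}{(1-\alpha)t}.
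\]
For $\alpha\le t\le1$, let $g_\alpha(t)=1$ and $\gamma_\alpha(t)=0$. Then $Z(\alpha)=\int_0^1g_\alpha(t)\,dt$.

\begin{lemma}\label{lem:g}
The function $g_\alpha$ is non-increasing and at least $1$. For $t\in(0,1]$ and $a\ge0$,
\[
1-t+te^a\ge e^{\alpha a}/g_\alpha(t),
\]
with equality when $a=\gamma_\alpha(t)$.
\end{lemma}

\begin{proof}
The function $g_\alpha$ is continuous, and $(\ln g_\alpha)'(t)=\frac{t-\alpha}{t(1-t)}<0$ on $(0,\alpha)$. For $t<\alpha$, apply the AM--GM inequality to $te^a/\alpha$ and $(1-t)/(1-\alpha)$ with weights $\alpha$ and $1-\alpha$. These two numbers coincide when $a=\gamma_\alpha(t)$. For $t\ge\alpha$, convexity gives $1-t+te^a\ge e^{ta}\ge e^{\alpha a}$, with equality at $a=0$.
\end{proof}

\begin{lemma}\label{lem:Z}
With $y=\alpha^2/(1-\alpha)$, we have
\[
1+\frac y2\le Z(\alpha)\le1+\frac{y}{2-\alpha}\le1+y\le\frac1{1-\alpha}.
\]
\end{lemma}

\begin{proof}
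Substituting $t=\alpha x/(1-\alpha+\alpha x)$ gives
\[
Z(\alpha)=1-\alpha+\alpha\,\E\Big[\frac1{1-\alpha+\alpha X}\Big],
\]
where $X$ has density $(1-\alpha)x^{-\alpha}$ on $(0,1)$ and mean $(1-\alpha)/(2-\alpha)$. The function inside the expectation is convex. Jensen's inequality gives the lower bound, and bounding the function by its chord $(1-X)/(1-\alpha)+X$ gives the first upper bound. The other two are immediate.
\end{proof}

We use two standard facts about a unit-rate Poisson process $\Pi$ on a planar region \cite{LP}. A set of area $A$ contains no point of $\Pi$ with probability $e^{-A}$. For every non-negative measurable $F$, the \emph{Mecke formula} states that $\E\sum_{x\in\Pi}F(x,\Pi)=\int\E F(x,\Pi\cup\{x\})\,dx$.

\section{Intuition}

This section is informal and is not used in the proofs. Generate a random sequence by giving each agent $i$ an independent uniform arrival time $t_i\in(0,1)$. Let $T_j$ be the time at which item $j$ is taken. Agent $i$ obtains at least $u_i$ if she arrives no later than $T_{M^*(i)}$.

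Suppose that this deadline were known. We could bias her arrival time so that she meets it with probability at least $\alpha$. The cheapest way to do so has relative entropy $\ln g_\alpha(T_{M^*(i)})$. The key observation is that \emph{the deadlines are the arrival times in a different order}, since each arrival takes one item. Hence, whatever the preferences are,
\[
\prod_ig_\alpha(T_{M^*(i)})=\prod_ig_\alpha(t_i).
\]
The right-hand side integrates to $Z(\alpha)^n$, which suggests the answer.

There are two obstacles. First, the argument is circular: the deadlines depend, discontinuously, on the arrival times that we want to bias. A stable matching supplies the required fixed point. Second, the resulting inequality concerns an exponential moment of the welfare, which could be dominated by a few sequences of much higher welfare. We therefore increase the bias gradually and examine the moment at which the welfare crosses $\alpha\OPT$.

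\section{Counting Approximately Optimal Action Sequences}

We state our main result now and prove it at the end of the section.

\begin{theorem}\label{thm:main}
For every admissible $\alpha$, we have $p_n(\alpha)=Z(\alpha)^{-(1+o(1))n}$.
\end{theorem}

It follows from two bounds that hold for finite $n$. From now on, $L=n\ln Z(\alpha)$.

\begin{theorem}\label{thm:many}
For every $n$-agent instance $G$ and every $\alpha\in[1/n,1-1/n]$,
\[
\ln\frac1{p(\alpha;G)}\le L+O\bigg(\sqrt{\frac{L\ln n}{1-\alpha}}+\ln n\bigg).
\]
\end{theorem}

\begin{theorem}\label{thm:tight}
For every $n$, $\alpha\in(0,1)$, and $\delta\in(0,1/5)$, there is an $n$-agent instance $G$ with identical rankings such that
\[
\ln\frac1{p(\alpha;G)}\ge(1-5\delta)L-O\Big(\frac{\ln(1/\delta)\ln n}{\delta(1-\alpha)}\Big).
\]
\end{theorem}

\paragraph{Overview of our process:}
Algorithm~\ref{alg:da} knows the instance and serves only as a tool for proving Theorem~\ref{thm:many}. It has the following ingredients.
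\begin{itemize}
\item Each agent $i$ has an independent unit-rate Poisson process $\Pi_i$ on $(0,1)\times(0,\infty)$. We call a point $(t,z)\in\Pi_i$ a \emph{ticket} with \emph{time} $t$ and \emph{cost} $z$.
\item Each agent $i$ has a \emph{bias} $\theta_i$, a non-negative integer. A \emph{proposal} of agent $i$ consists of one of her tickets $(t,z)$ and an item $j$. Its \emph{score} is $ze^{-\theta_iw(i,j)}$.
\item Each agent lists her proposals by increasing score and breaks ties within a ticket by $r_i$. In particular, the proposals that use any one ticket appear in the order $r_i$.
\item Items prefer proposals with earlier times.
\end{itemize}
Almost surely, all tickets have distinct times, and no two proposals of an agent with different tickets have equal scores. Also, each agent has infinitely many proposals but only finitely many below any given score. We assume these properties throughout.

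\begin{algorithm}[ht]
\caption{Deferred acceptance with tickets, $\DA(\theta)$}\label{alg:da}
\textbf{Input:} An instance $G$, tickets $\Pi_1,\dots,\Pi_n$, and biases $\theta=(\theta_1,\dots,\theta_n)$

\textbf{Output:} An action sequence
\begin{algorithmic}[1]
\WHILE{some agent is \emph{unmatched}, i.e., no item holds a proposal of hers}
\STATE Any unmatched agent makes the next proposal on her list, say to item $j$;
\STATE Item $j$ holds the earliest-time proposal it has received and rejects any other;
\ENDWHILE
\RETURN the agents, sorted by the times of their held proposals;
\end{algorithmic}
\end{algorithm}

A \emph{state} is the set of held proposals at the start or after some iteration. Its \emph{sequence} lists the matched agents by increasing time. The \emph{cutoff} $T_j$ is the time of the proposal held by item $j$, or $1$ if it holds none. Our first lemma is standard, and we include a proof because the lists are infinite.

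\begin{lemma}\label{lem:unique}
Every run of $\DA(\theta)$ terminates, and the final state does not depend on the choices of proposing agents.
\end{lemma}

\begin{proof}
While some agent is unmatched, some item has received no proposal. So an agent makes no further proposal once she has proposed to every item, which would happen after a finite prefix of her list. This proves termination.

Fix two runs. We show, by induction along the first, that every proposal it rejects is also rejected in the second. Suppose that the first run rejects $P$ in favor of $P'$. All predecessors of $P$ and $P'$ on their lists were rejected earlier, so they are rejected in the second run too. That run therefore makes both $P$ and $P'$, and it rejects $P$. By symmetry, the runs reject the same proposals. Each agent ends with her first proposal that is not rejected.
\end{proof}

Next, we show that every state is a serial dictatorship and that it forces certain regions to be free of tickets.

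\begin{lemma}\label{lem:state}
Consider a state with sequence $S$. For $i\in S$, let her held proposal have ticket $(t_i,z_i)$, item $j_i$, and score $\sigma_i$. Then, for every $i\in S$:
\begin{enumerate}
\item[(a)] Agent $i$ picks $j_i$ when the agents act according to $S$.
\item[(b)] Agent $i$ has no ticket $(t,z)$ with $z<\sigma_i$, and none with $t<T_{M^*(i)}$ and $z<\sigma_ie^{\theta_iu_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every proposal that precedes the held one on the list of $i$ has been rejected. Moreover, if item $j$ has rejected a proposal with time $t$, then $T_j<t$.

For (a), we use induction along $S$. When $i$ acts, the items already taken are those with $T_j<t_i$, so $j_i$ is available. Every item that she ranks above $j_i$ has rejected her ticket $(t_i,z_i)$ and is therefore taken.

For (b), note that some item has rejected no proposal. If an item holds nothing, it is such an item. Otherwise the run has ended, and we take the item that received the last proposal. A ticket of $i$ with $z<\sigma_i$ would give a proposal to this item of score at most $z$, since values are non-negative. That proposal would have been rejected, a contradiction. Finally, a ticket with $z<\sigma_ie^{\theta_iu_i}$ gives a proposal to $M^*(i)$ of score below $\sigma_i$. It has been rejected, so $T_{M^*(i)}<t$.
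\end{proof}

The following lemma is the core of the argument. The process does not depend on $\alpha$, so we may choose $\alpha$ freely each time we apply it.

\begin{lemma}\label{lem:prob}
Fix $\theta$, $\alpha\in(0,1)$, and an action (sub)sequence $S$ of $m$ agents. The probability that $S$ is the sequence of a state in some run of $\DA(\theta)$ is at most
\[
\frac{Z(\alpha)^m}{m!}\exp\Big(\sum_{i\in S}\theta_i\big(w_i(S)-\alpha u_i\big)\Big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:state}(a), $S$ determines the held items $j_i$, and $w(i,j_i)=w_i(S)$. A choice of tickets $(t_i,z_i)_{i\in S}$ then determines the scores $\sigma_i=z_ie^{-\theta_iw_i(S)}$ and all cutoffs: $T_{j_i}=t_i$, and the other cutoffs are $1$. It suffices to bound the expected number of choices whose times increase along $S$ and which satisfy Lemma~\ref{lem:state}(b).

The region forbidden to agent $i$ has area $\sigma_iD_i$, where
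\[
D_i=1-T_{M^*(i)}+T_{M^*(i)}e^{\theta_iu_i}
\]
depends on the times but not on the costs. Let $\Delta\subseteq(0,1)^S$ be the set of time vectors that increase along $S$. Applying the Mecke formula to each of the independent processes $\Pi_i$, we see that the expected number is at most
\[
\int_\Delta\prod_{i\in S}\bigg(\int_0^\infty\exp\big(-z_ie^{-\theta_iw_i(S)}D_i\big)\,dz_i\bigg)dt
=\int_\Delta\prod_{i\in S}\frac{e^{\theta_iw_i(S)}}{D_i}\,dt .
\]
Lemma~\ref{lem:g} gives $1/D_i\le e^{-\alpha\theta_iu_i}g_\alpha(T_{M^*(i)})$. Since $M^*$ is a matching, $g_\alpha\ge1$, and $g_\alpha(1)=1$, we have
\[
\prod_{i\in S}g_\alpha(T_{M^*(i)})\le\prod_{j\in[n]}g_\alpha(T_j)=\prod_{i\in S}g_\alpha(t_i).
\]
The last product is symmetric in the times, so its integral over $\Delta$ is $Z(\alpha)^m/m!$.
\end{proof}

This already gives an inequality with no error term.

\begin{corollary}
For every instance and every $\alpha\in(0,1)$, a uniformly random sequence $\pi$ satisfies
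\[
\E\,e^{\SW(\pi)}\ge e^{\alpha\OPT}Z(\alpha)^{-n}.
\]
\end{corollary}

\begin{proof}
Take $\theta=(1,\dots,1)$ and sum Lemma~\ref{lem:prob} over all complete sequences. One of them is the output, so the sum is at least $1$.
\end{proof}

To obtain a tail bound, we connect the outputs for different biases by small steps. For a positive integer $R$, define $\theta^0,\dots,\theta^{Rn}$ by starting from $(0,\dots,0)$ and raising the coordinates by one in cyclic order. The last vector is $(R,\dots,R)$. Each vector has all its coordinates in $\{k,k+1\}$ for some $0\le k\le R$.

\begin{lemma}\label{lem:path}
For fixed tickets, there is a finite list of states that leads from the final state of $\DA(\theta^0)$ to that of $\DA(\theta^{Rn})$ and has the following properties. Each state occurs in a run of some $\DA(\theta^\ell)$ and has at most one unmatched agent. An agent who is matched in two consecutive states has the same held proposal in both.
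\end{lemma}

\begin{proof}
Suppose that $\theta^\ell$ and $\theta^{\ell+1}$ differ for agent $i$. Let the other agents propose until they are all matched. This is a valid beginning of a run for both vectors. From this common state, continue the run once with $\theta^\ell$ and once with $\theta^{\ell+1}$. In both continuations, exactly one agent is unmatched until the run ends. Traverse the first continuation backwards and the second forwards. By Lemma~\ref{lem:unique}, these pieces join up for $\ell=0,\dots,Rn-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
The case $\OPT=0$ is trivial, so we scale the values to make $\OPT=1$. Write $p=p(\alpha;G)$ and $Z=Z(\alpha)$.

\emph{A large bias gives an $\alpha$-optimal output.} Let $\beta=\alpha(2-\alpha)$, so that $\beta-\alpha=\alpha(1-\alpha)$. With $y$ as in Lemma~\ref{lem:Z},
\[
Z(\beta)\le1+\frac{\beta^2}{1-\beta}=1+4y+y^2\le(1+y/2)^8\le Z^8 .
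\]
Set $R=\big\lceil\frac{8L+1}{\alpha(1-\alpha)}\big\rceil$. Apply Lemma~\ref{lem:prob} with $\beta$ in place of $\alpha$, and sum over the sequences that are not $\alpha$-optimal. The output of $\DA(\theta^{Rn})$ fails to be $\alpha$-optimal with probability at most $Z(\beta)^ne^{-R(\beta-\alpha)}\le1/e$.

\emph{Checkpoints.} Let $h=\sqrt{\alpha R/\ln n}$, and call agent $i$ \emph{heavy} if $u_i>1/h$. There are fewer than $h$ heavy agents. A state in the list of Lemma~\ref{lem:path} is a \emph{checkpoint} if all heavy agents are matched in it. The first and last states are checkpoints. The \emph{completion} of a checkpoint is its sequence followed by the unmatched agent, if there is one.

Call two complete sequences \emph{close} if they agree after deleting the heavy agents and at most two other agents. A sequence is close to at most $n^{h+4}$ sequences: choose the two agents, and then the positions of the deleted agents. Strictly between two consecutive checkpoints, only heavy agents are ever unmatched. So every non-heavy agent who is matched in both checkpoints keeps her ticket, and the two completions are close.

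\emph{The crossing.} With probability more than $1/2$, the completion of the last checkpoint is $\alpha$-optimal. In that case, one of the following events occurs.
\begin{enumerate}
\item[(i)] The output of $\DA(\theta^0)$ is $\alpha$-optimal.
\item[(ii)] Some checkpoint has a completion $\pi$ that is not $\alpha$-optimal but is close to an $\alpha$-optimal sequence.
\end{enumerate}
By Lemma~\ref{lem:prob}, event (i) has probability at most $pZ^n$.

For event (ii), there are at most $p\,n!\,n^{h+4}$ candidates for $\pi$ and $Rn+1$ candidates for the bias vector $\theta$. Fix both. The sequence $S$ of the checkpoint is either $\pi$, or $\pi$ without its last agent, who is then not heavy. In both cases, $\sum_{i\in S}w_i(S)<\alpha$ and $\sum_{i\in S}u_i\ge1-1/h$. The coordinates of $\theta$ lie in $\{k,k+1\}$ with $k\le R$, so
\[
\sum_{i\in S}\theta_i\big(w_i(S)-\alpha u_i\big)\le(k+1)\alpha-k\alpha(1-1/h)\le1+\alpha R/h .
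\]
By Lemma~\ref{lem:prob}, the two possibilities for $S$ have total probability at most $(n+1)Z^ne^{1+\alpha R/h}/n!$. A union bound now gives
\[
\frac12\le pZ^n\Big(1+(Rn+1)(n+1)\,n^{h+4}\,e^{1+\alpha R/h}\Big).
\]
By the choice of $h$, this means that $\ln(1/p)\le L+2\sqrt{\alpha R\ln n}+O(\ln(nR))$.

It remains to bound $R$. Since $1/n\le\alpha\le1-1/n$, we have $L\le n\ln n$, and $R$ is polynomial in $n$. Also, $\alpha R\le\frac{8L+1}{1-\alpha}+1=O\big(\frac L{1-\alpha}+1\big)$, because either $\alpha\le1/2$ or $L\ge2\ln(5/4)$.
\end{proof}

The matching construction turns Lemma~\ref{lem:g} into an equality for every agent.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Write $g=g_\alpha$, $\gamma=\gamma_\alpha$, and $Z=Z(\alpha)$. Let $K$ be the least integer such that $\rho=(1-\delta)^{K-2}$ satisfies $\rho^{1-\alpha}\le\delta^2$. Then $K=O\big(\frac{\ln(1/\delta)}{\delta(1-\alpha)}\big)$. Define
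\[
\tau_0=0,\qquad\tau_k=\alpha(1-\delta)^{K-1-k}\quad(1\le k<K),\qquad\tau_K=1,
\]
and put $x_k=\tau_k-\tau_{k-1}$ and $\underline Z=\sum_{k=1}^Kx_kg(\tau_k)$.

\emph{The Riemann sum $\underline Z$ is close to $Z$.} For $1\le k\le K-2$, we have $x_k\ge(1-\delta)x_{k+1}$. Since $g-1$ is non-negative and non-increasing, it follows that $\underline Z-1\ge(1-\delta)\int_{\tau_1}^\alpha(g-1)$. Let $\eta=\rho^{1-\alpha}$. Using $\tau_1=\alpha\rho$, $g(t)\le(\alpha/t)^\alpha$ on $(0,\alpha)$, and $1-\rho^\alpha\le\alpha\ln(1/\rho)$, we get
\[
\int_0^{\tau_1}(g-1)\le\frac{\alpha\eta}{1-\alpha}\big(\alpha+(1-\alpha)(1-\rho^\alpha)\big)
\le y\eta\Big(1+\ln\frac1\eta\Big)\le2y\sqrt\eta\le4\delta(Z-1),
\]
where the last step uses Lemma~\ref{lem:Z}. Hence $\underline Z\ge1+(1-5\delta)(Z-1)\ge Z^{1-5\delta}$.

\emph{The instance.} The multinomial expansion of $\underline Z^n$ has at most $(n+1)^K$ terms. So there are non-negative integers $n_1,\dots,n_K$ with sum $n$ such that
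\begin{equation}\label{eq:term}
\binom{n}{n_1,\dots,n_K}\prod_k\big(x_kg(\tau_k)\big)^{n_k}\ge\frac{Z^{(1-5\delta)n}}{(n+1)^K}.
\end{equation}
All agents rank the items in the order $1,\dots,n$. Group $k$ consists of $n_k$ agents, who have value $\gamma(\tau_k)$ for each of the first $n_1+\dots+n_k$ items and value $0$ for the others. Letting the groups act in order shows that $\OPT=\sum_kn_k\gamma(\tau_k)$.

\emph{Few sequences are $\alpha$-optimal.} Generate $\pi$ by sorting independent uniform times $t_1,\dots,t_n\in(0,1)$. Let $\mathcal E$ be the event that each interval $(\tau_{k-1},\tau_k]$ contains exactly $n_k$ of them. This event depends only on the set of times, so it is independent of $\pi$. Its probability is $\binom{n}{n_1,\dots,n_K}\prod_kx_k^{n_k}$.

Let $k(i)$ be the group of agent $i$. On $\mathcal E$, the welfare $\SW(\pi)$ equals
\[
W=\sum_i\gamma(\tau_{k(i)})\cdot\mathbf 1[t_i\le\tau_{k(i)}],
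\]
which is a sum of independent variables. Markov's inequality and the equality case of Lemma~\ref{lem:g} give
\[
p(\alpha;G)\Pr[\mathcal E]\le\Pr[W\ge\alpha\OPT]\le\E\,e^{W-\alpha\OPT}=\prod_kg(\tau_k)^{-n_k}.
\]
Thus $1/p(\alpha;G)$ is at least the left-hand side of \eqref{eq:term}, which proves the theorem.
\end{proof}

We can now combine the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega=(1-\alpha)L/\ln n$. We claim that $\omega\to\infty$. When $\alpha\le1/2$, Lemma~\ref{lem:Z} gives $(1-\alpha)L\ge\alpha^2n/8$. When $\alpha>1/2$, it gives $(1-\alpha)L\ge x\ln(1+n/(8x))$ with $x=(1-\alpha)n$. This expression increases with $x$, and for any constant $x$ it equals $(x-o(1))\ln n$. The claim therefore follows from admissibility.

The error term in Theorem~\ref{thm:many} is $O(L/\sqrt\omega)$. With $\delta=1/\sqrt\omega$, the total loss in Theorem~\ref{thm:tight} is $O(L\ln\omega/\sqrt\omega)$. Both are $o(L)$.
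\end{proof}

\section{Finding a Good Action Sequence with Welfare Queries}

Querying $\lceil1/p_n(\alpha)\rceil$ independent random sequences and returning the best one succeeds with probability at least $1-1/e$. In this section, we show that adaptive algorithms gain little over this method. All our lower bounds use values in $\{0,1\}$.

\begin{theorem}\label{thm:query}
The following hold for algorithms that use welfare queries.
\begin{enumerate}
\item[(a)] For every admissible $\alpha$, we have $Q_n(\alpha)=Z(\alpha)^{\Theta(n)}$. If also $\alpha\to1$, then $Q_n(\alpha)=Z(\alpha)^{(1+o(1))n}$.
\item[(b)] Polynomially many queries suffice for $\alpha=\sqrt{\ln n/n}$. Conversely, $Q_n(\alpha)\le n^c$ with $c\ge1$ implies $\alpha=O(\sqrt{c\ln n/n})$.
\item[(c)] Every deterministic algorithm that finds a welfare-optimal sequence makes at least $n!-1$ queries in the worst case.
\end{enumerate}
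\end{theorem}

Rarity alone does not give a lower bound, since the welfare of a bad sequence may point towards a good one. We need instances in which almost all sequences have exactly the same welfare.

\begin{lemma}\label{lem:needle}
Suppose that, in some $n$-agent instance, all but a fraction $q$ of the sequences have the same welfare $W_0<\alpha\OPT$. Then $Q_n(\alpha)+1\ge1/(2q)$.
\end{lemma}

\begin{proof}
Relabel the agents uniformly at random. Fix the random bits of an algorithm with $Q$ queries, and answer every query with $W_0$. Its queries and its output form at most $Q+1$ sequences that do not depend on the labeling. With probability at least $1-(Q+1)q$, they all have welfare $W_0$. In that case the true run coincides with this one, and it fails.
\end{proof}

The first construction handles $\alpha$ bounded away from $1$.

\begin{lemma}\label{lem:lock1}
For every $\alpha\in(0,1)$, we have $\ln(Q_n(\alpha)+1)\ge\alpha^2n/8-2$.
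\end{lemma}

\begin{proof}
Let $a=\lfloor\alpha n/e^2\rfloor$ and $b=\lceil\alpha a\rceil$. The claim is trivial if $a=0$. Otherwise, split the items into sets $Y$, $X$, and $D$ of sizes $b-1$, $a-b+1$, and $n-a$. A set $A$ of $a$ agents rank these sets in the order $Y,X,D$. They have value $1$ on $Y\cup X$ and $0$ on $D$. The other agents have value $0$ everywhere and use the order $X,D,Y$. Thus $\OPT=a$.

Until $Y$ is exhausted, the agents of $A$ pick only from $Y$, and $X\cup D$ has enough items for everyone else. So all of $Y$ goes to $A$. The welfare is therefore $b-1<\alpha a$, unless the $b$-th agent of $A$ finds an item of $X$. This requires that at most $a-b$ agents outside $A$ precede her. Then the first $a$ positions contain at least $b$ agents of $A$. Hence
\[
q\le\binom ab\Big(\frac an\Big)^b\le\Big(\frac{ea}{\alpha n}\Big)^b\le e^{-b}\le e^{1-\alpha^2n/e^2},
\]
and Lemma~\ref{lem:needle} applies.
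\end{proof}

For $\alpha$ close to $1$, we generalize the example from the introduction. Take integers $k\ge1$ and $m\ge s\ge1$ with $km+s\le n$. The \emph{layered instance} is defined as follows.
\begin{itemize}
\item There are agent sets $A_1,\dots,A_k$ and item sets $Y_1,\dots,Y_k$, each of size $m$. There are also $s$ agents $A_0$ and $s$ items $Y_{k+1}$. For $1\le\ell\le k+1$, fix a \emph{gate} $\Gamma_\ell\subseteq Y_\ell$ of size $s$. Put $Y_0=\Gamma_0=\emptyset$.
\item An agent of $A_\ell$ ranks $\Gamma_\ell$ first, then $Y_\ell\setminus\Gamma_\ell$, and then $\Gamma_{\ell+1}$. She has value $1$ for these items and $0$ for all others. If $\ell<k$, she ranks $Y_{k+1}$ next.
\item Each remaining agent has value $0$ everywhere and ranks a private item first.
\end{itemize}
The order $A_0,A_1,\dots,A_k$ shows that $\OPT=km+s$.

\begin{lemma}\label{lem:layers}
In the layered instance, every sequence has welfare at least $km$. If its welfare is larger, then there are positions $b_0,\dots,b_k$, with $b_\ell$ occupied by an agent of $A_\ell$, such that for $1\le\ell\le k$:
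\begin{enumerate}
\item[(a)] at most $s-1$ agents of $A_\ell$ act before position $b_{\ell-1}$, and
\item[(b)] at least $m-s$ agents of $A_\ell$ act before position $b_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a pick by an agent of $A_0\cup\dots\cup A_k$ \emph{irregular} if she ranks it below all of $Y_{k+1}$. Consider the prefix that ends with the first irregular pick, or the whole sequence if there is none. Within this prefix, let $o_\ell$ count the agents of $A_\ell$ who find $Y_\ell$ exhausted. For $\ell<k$, let $d_\ell\le o_\ell$ count those among them who pick from $\Gamma_{\ell+1}$. Put $d_k=0$.

Let $1\le\ell\le k$. Before any irregular pick, items of $Y_\ell$ go only to $A_\ell$ and to the $d_{\ell-1}$ agents of $A_{\ell-1}$. If $o_\ell>0$, then at least $m-d_{\ell-1}$ agents of $A_\ell$ have picked from $Y_\ell$. So in all cases,
\begin{equation}\label{eq:overflow}
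o_\ell\le d_{\ell-1}.
\end{equation}
It follows that $\sum_{\ell=0}^k(o_\ell-d_\ell)\le o_0\le s$. If there were an irregular pick, this sum would count the agent who made it and the $s$ agents who exhausted $Y_{k+1}$ before her. Hence there is none.

Every item of $Y_1\cup\dots\cup Y_k$ therefore contributes $1$, and the welfare is $km+o_k$. If $o_k>0$, then \eqref{eq:overflow} shows that, for every $0\le\ell\le k$, some agent of $A_\ell$ picks from $\Gamma_{\ell+1}$. Let $b_\ell$ be her position. Property (a) holds because agents of $A_\ell$ pick from $\Gamma_\ell$ as long as they can. Property (b) holds because $Y_\ell$ is exhausted before position $b_\ell$, and only $A_\ell$ picks from $Y_\ell\setminus\Gamma_\ell$.
\end{proof}

Thus, the welfare gives no signal until almost all agents are sorted by layer.

\begin{lemma}\label{lem:lock2}
Let $\varepsilon=1-\alpha\ge1/n$ and $\lambda=\ln(1/\varepsilon)\ge9$. Then $\ln(Q_n(\alpha)+1)\ge n(\lambda-\ln\lambda-12)$.
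\end{lemma}

\begin{proof}
Take $s=\lfloor\varepsilon n\rfloor+1\le2\varepsilon n$, $k=\lfloor1/(\varepsilon\lambda)\rfloor$, and $m=\lfloor(n-s)/k\rfloor$. Then
\[
\nu:=k(m-2s)\ge n-4sk\ge n(1-8/\lambda)>0 .
\]
Also $km<\alpha\OPT$, since $s/(km+s)\ge s/n>\varepsilon$.

Suppose that a sequence has welfare different from $km$. By Lemma~\ref{lem:layers}, we have $b_0<\dots<b_k$, and at least $m-2s$ agents of $A_\ell$ act between positions $b_{\ell-1}$ and $b_\ell$, for each $1\le\ell\le k$. There are at most $2^n$ choices for the positions, and at most $2^n$ ways to choose $m-2s$ agents from each layer. For fixed choices, a random sequence places these $\nu$ agents in their intervals with probability at most
\[
\frac{\prod_{\ell=1}^k(b_\ell-b_{\ell-1})^{m-2s}}{n(n-1)\cdots(n-\nu+1)}\le\frac{(n/k)^\nu}{(n/e)^\nu}.
\]
Here we used the AM--GM inequality in the numerator and the bound $(n!)^{\nu/n}\ge(n/e)^\nu$ in the denominator. Hence $q\le(4e)^nk^{-\nu}$. Since $\lambda-\ln(2\lambda)\le\ln k\le\lambda$, we obtain
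\[
\ln(1/q)\ge n\big(\lambda-\ln(2\lambda)-8-\ln(4e)\big).
\]
Lemma~\ref{lem:needle} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
For (a), random sampling and Theorem~\ref{thm:main} give $\ln Q_n(\alpha)\le(1+o(1))L$. Let $\lambda=\ln\frac1{1-\alpha}$. Lemma~\ref{lem:Z} gives $L\le n\lambda$ and $L\le e^\lambda\alpha^2n$. So Lemma~\ref{lem:lock1} gives a lower bound of $\Omega(L)$ when $\lambda<40$. Lemma~\ref{lem:lock2} gives $\Omega(L)$ when $\lambda\ge40$, and $(1-o(1))L$ when $\lambda\to\infty$.

For (b), the choice $\alpha=\sqrt{\ln n/n}$ gives $L=O(\ln n)$. Theorem~\ref{thm:many} then shows that $1/p_n(\alpha)$ is polynomial. The converse follows from Lemma~\ref{lem:lock1}.

For (c), take the layered instance with $m=s=1$ and $k=n-1$. By Lemma~\ref{lem:layers}(a), only the sequence $A_0,\dots,A_k$ has welfare $n$, and all others have welfare $n-1$. Each sequence is thus the unique optimum of one relabeling of this instance. After at most $n!-2$ queries answered with $n-1$, two relabelings remain possible, and no output is optimal for both.
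\end{proof}

\section{Conclusion and Open Problems}

We determined the worst-case exponential rate at which $\alpha$-optimal serial dictatorships become rare, for every fixed $\alpha\in(0,1)$ and for all admissible $\alpha(n)$. Up to a constant factor, the same rate governs the query complexity when only the total welfare is observed.

We leave two questions open. First, we have not determined the constant in the exponent of $Q_n(\alpha)$ for fixed $\alpha$. Is $Q_n(\alpha)=Z(\alpha)^{(1+o(1))n}$, or can adaptive algorithms reduce the exponent? Second, for arborescences too, some action sequence attains the optimum \cite{CR}. Are approximately optimal sequences only exponentially rare there, and is the rate again $\ln Z(\alpha)$?

\end{document}
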